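# How Long Must a Cluster Be? Sharp Thresholds for Online FDR Control on a Gaussian Cluster at Small Levels

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Abstract
2. Introduction
3. Preliminaries: Online FDR Control
4. Formalization of Cluster Length
5. Unrestricted Rules
6. Censored Rules
7. Cluster-Local Rules
8. Comparison of the Three Classes
9. Discussion
10. Conclusion

References

## 1. Abstract

Chen and Wang raise the power of LBORD by changing its levels inside runs of rejections. This paper finds the limit of all such changes, and of two wider classes of deterministic online rules. Suppose a stream opens with $L$ independent one-sided Gaussian signals of fixed mean $\mu$. A rule must keep the false discovery rate (FDR) at most $\alpha$ at every rejection, for arbitrary signal distributions and adaptively chosen hypotheses. As $\alpha\to0$, the best possible power on the cluster jumps from 0 to 1 when $\log L$ crosses, to first order,

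$$\frac{\log^2(1/\alpha)}{2\mu^2},\qquad \frac{\log^2(1/\alpha)}{\mu^2},\qquad\text{or}\qquad \frac{\kappa(\mu)}{\alpha}.$$

The first threshold is for unrestricted rules, and the second is for rules that never look at an accepted p-value. The third, with $\kappa(\mu)$ an explicit integral, is for modifications of LBORD that use only the current run of rejections. Each threshold is attained by a rule that knows neither $\mu$ nor $L$. If FDR control is required only on independent streams, the first threshold is unchanged and the third remains of order $1/\alpha$.

## 2. Introduction

A laboratory that screens a family of related compounds may meet thousands of real effects in a row. One would like an online test to notice this and reject nearly all of them. Chen and Wang [1] propose two rules with this aim. Cluster-Adaptive LBORD switches to a higher level after $r$ consecutive rejections. Adaptive Forgiving LBORD lets a long run of rejections absorb an occasional large p-value.

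Noticing the cluster, however, is not enough. Before rejecting nearly everything, a rule must also exclude the possibility that many nulls are mixed in. This study asks two questions:

1. How long must a cluster be before any FDR-controlling rule can find most of it?
2. How much longer must it be if the rule is limited in the way the rules of [1] are?

Theorem 4.4 answers both, with matching constants in the exponent, for an initial Gaussian cluster as $\alpha\to0$.

Earlier power results concern other regimes. Javanmard and Montanari [2] prove that LBORD makes linearly many discoveries in a mixture model. Chen and Arias-Castro [5] show that it is first-order optimal for sparse signals of growing strength. Nie and Wu [6] find the optimal offline trade-off in a known two-group model. Hao et al. [7] show that rules with summable levels miss linearly many signals after a long null phase, when the signal density is bounded. SAFFRON [4] uses accepted p-values, and its advantage over alpha-investing [3] is shown there by simulation. We know of no earlier result giving any of our three thresholds.

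Several ingredients are borrowed. We count false discoveries with the charges of [3] and [4], the latter based on Storey [11]. That nulls can hide beneath the minimum of a p-value density is the identifiability issue studied by Genovese and Wasserman [8]; Neuvial [9] studies its effect on plug-in procedures. Roquain and Verzelen [10] bound power by confronting a uniformly valid procedure with an indistinguishable mixture, in a problem with an unknown null.

## 3. Preliminaries: Online FDR Control

**Definition 3.1** (Streams and rules). A *stream* is a sequence of labels $\theta_i$ (0 for null, 1 for signal) and p-values $p_i$, with a filtration $(\mathcal G_i)$. The label $\theta_i$ is $\mathcal G_{i-1}$-measurable, $p_i$ is $\mathcal G_i$-measurable, and
$$P(p_i\le u\mid\mathcal G_{i-1})\le u\quad\text{for all }u\in[0,1],\text{ on }\{\theta_i=0\}.$$
Thus hypotheses may be chosen in light of the past, and nothing is assumed about signals. A stream is *independent* if its labels are fixed and its p-values are independent.

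A *rule* chooses $\alpha_i\in[0,1]$ as a Borel function of $p_1,\dots,p_{i-1}$ and rejects hypothesis $i$ when $p_i\le\alpha_i$.

Let $R_n$ and $V_n$ count the rejections and false rejections up to time $n$. Let $T_k$ be the time of the $k$-th rejection.

**Definition 3.2** (Validity). A rule controls the FDR *at rejections* if $E[V_{T_k}\mathbf 1\{T_k<\infty\}]\le\alpha k$ for all $k$. This is the criterion of [1] and of [2, Theorem 2.4]. It controls the FDR *at fixed times* if $E[V_n/(R_n\vee1)]\le\alpha$ for all $n$. It is *valid* if one of these two criteria holds on all streams. *Valid on independent streams* is defined in the same way.

**Lemma 3.3** (Charges; see [3, 4]). *Let $S$ be a predictable set of times. At each $i\in S$, choose predictably between the charges*
$$Z_i=\alpha_i\qquad\text{and}\qquad Z_i=\frac{\alpha_i}{x}\mathbf 1\{p_i>1-x\},$$
*where $x\in(0,1)$ is also predictable. The expected number of false rejections in $S$ is at most $E\sum_{i\in S}Z_i$.*

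*Proof.* On $\{\theta_i=0\}$ we have $P(p_i\le\alpha_i\mid\mathcal G_{i-1})\le\alpha_i\le E[Z_i\mid\mathcal G_{i-1}]$. Sum over $S$. □

Throughout, $\alpha\le1/4$ and $A=\log(1/\alpha)$. We also use the decreasing sequence
$$\nu_i=\frac1{4(i+1)\log^2(i+1)},\qquad \sum_{i\ge1}\nu_i\le1.$$

## 4. Formalization of Cluster Length

**Definition 4.1** (Gaussian cluster). Fix $\mu>0$. The *Gaussian cluster* is the stream of independent signals whose p-values have distribution function
$$F(a)=\Phi(\Phi^{-1}(a)+\mu).$$
On this stream, let $\mathrm{Pow}(L)=E R_L/L$, and let $M$ be the expected total number of acceptances.

Since rules are online, $\mathrm{Pow}(L)$ is the power on a cluster of length $L$ at the start of a stream, whatever follows it. This is Pattern 4 of [1]. Clearly $\mathrm{Pow}(L)\ge1-M/L$.

**Definition 4.2** (Censored and cluster-local rules). A rule is *censored* if $\alpha_i$ depends only on the past decisions and the rejected p-values.

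Let $\tau_i$ be the last rejection before $i$, or 0 if there is none. Let $c_{i-1}$ be the length of the run of rejections ending at $i-1$. A rule is *cluster-local* if, for some sequence $(\beta_j)$ and some Borel function $g$,
$$\alpha_i=\begin{cases}\beta_{i-\tau_i}&\text{if }c_{i-1}=0,\\ g(p_{i-c},\dots,p_{i-1})&\text{if }c_{i-1}=c\ge1.\end{cases}$$

**Examples 4.3.** LBORD and both rules of [1] are cluster-local, since an acceptance resets their counters. So is the refinement of forgiving suggested in [1, Section 9]. Every cluster-local rule is censored.

LOND [2] and alpha-investing [3] are censored, while SAFFRON in general is not. Lemma 3.3 with $S=\{i\le T_k\}$ shows that LBORD and LOND are valid, as is alpha-investing with initial wealth and payout at most $\alpha$.

**Theorem 4.4.** *Fix $\mu>0$ and let $\alpha\to0$. Assign to each class the threshold below.*

| Class | Threshold $\ell$ |
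|---|---|
| Unrestricted | $A^2/(2\mu^2)$ |
| Censored | $A^2/\mu^2$ |
| Cluster-local | $\kappa/\alpha$, where $\displaystyle\kappa=\int_0^1\frac{\log(1/F(a))}{(1-a)^2}\,da$ |

*(i) For every $\eta\in(0,1)$, the supremum of $\mathrm{Pow}(L)$ over valid rules in the class and over $L\le e^{(1-\eta)\ell}$ tends to 0.*

*(ii) The class contains a rule, depending only on $\alpha$, with $M\le e^{(1+o(1))\ell}$. Its power therefore tends to 1 uniformly over $L\ge e^{(1+\eta)\ell}$. This rule controls the FDR at rejections on all streams, and at fixed times on independent streams.*

Sections 5–7 prove the three rows. We first collect some facts about $F$.

The density $f(a)=\exp(-\mu\Phi^{-1}(a)-\mu^2/2)$ is decreasing, so $F$ is concave and $F(a)\ge a$. Write $\bar F(x)=1-F(1-x)$. Then $F(a)\ge af(a)$ and $\bar F(a)\le af(1-a)$. Also $-\Phi^{-1}(a)\sim\sqrt{2\log(1/a)}$ as $a\to0$. Hence, for each $\mu'\in(0,\mu)$ and all small $a$,
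$$\min\left\{\frac{F(a)}a,\ \frac a{\bar F(a)}\right\}\ge\exp\left(\mu'\sqrt{2\log(1/a)}\right).\tag{4.5}$$
In particular, $\kappa$ is finite.

Next, let $x=\Phi(-z)$ with $z\ge\mu$. Then
$$\begin{gathered}\psi(x):=\min_{x\le a\le1-x}\frac{a(1-F(a))}{(1-a)F(a)}\ge e^{-\mu(z+\mu+2)},\\ F(x)\le e^{-z^2/2+\mu z},\qquad\bar F(x)\le e^{-z^2/2-\mu z}.\end{gathered}\tag{4.6}$$
The first bound holds because, by Mills' inequality, $\log(\Phi(v)/\Phi(-v))$ has derivative at most $|v|+2$. The other two follow from $\Phi(-v)\le e^{-v^2/2}$ for $v\ge0$.

**Definition 4.7** (Flattened density). For $b\in[0,1)$, put $\pi(b)=(1-F(b))/(1-b)$. Let $q_b$ equal $f$ on $[0,b]$ and $\pi(b)$ on $(b,1]$. This is a nonincreasing density with minimum $\pi(b)$, and its distribution function is at most $F$.

To *draw a hypothesis from $q_b$*, take a uniform null with probability $\pi(b)$. Otherwise take a signal with density $(q_b-\pi(b))/(1-\pi(b))$. The resulting p-value has density $q_b$.

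## 5. Unrestricted Rules

### 5.1. Definition

For integers $d\ge0$, put
$$\varepsilon_d=\frac{\alpha}{(d+2)^3},\qquad x_d=\frac{d+1}{2^d\varepsilon_d}.$$

**Definition 5.1** (Staged Halving). The rule runs in stages $j=0,1,\dots$. Stage $j$ ends as soon as it has made $2^j$ rejections. Until then it goes through rounds $s=0,1,\dots$. Write $d=j+s$.

If $x_d\ge1$, the round is skipped. Otherwise the round tests at level $2^{-s}$ and calls each p-value above $1-x_d$ an *alarm*. After $d+1$ alarms, the next round begins.

Intuitively, alarms are much more likely under the null than under the signal, and the rule halves its level when it sees too many.

### 5.2. FDR control and power

Fix $0<\mu'<\mu''<\mu$, and let $d_*=\lceil A^2/(2\mu'^2\log2)\rceil$. These quantities enter only the analysis.

**Lemma 5.2.** *For small $\alpha$ and all $d\ge d_*$, the following hold.*

*(a) $x_d<1/2$ and $\bar F(x_d)/x_d\le\varepsilon_d/(12(d+2)^3)$.*

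*(b) Let $d=j+s$. Test Gaussian signals at a constant level, and suppose each step is a rejection or an alarm with probability at least $2^{-s}$. The probability of $d+1$ alarms before the $2^j$-th rejection is at most $4^{-(d+1)}$.*

*Proof.* (a) Uniformly over $d\ge d_*$, we have $\log(1/x_d)=(1-o(1))d\log2$. Apply (4.5) with a constant between $\mu''$ and $\mu$. This gives
$$\log\frac{x_d}{\bar F(x_d)}\ge\mu''\sqrt{2d\log2}\ge A+(\mu''-\mu')\sqrt{2d\log2}\ge A+\log\big(12(d+2)^6\big).$$

(b) Call a step active if it is a rejection or an alarm. The active steps are i.i.d., and each is an alarm with probability at most $2^s\bar F(x_d)$. The event requires $m=d+1$ alarms among the first $N=2^j+m$ active steps. Since $N\le2^j(d+2)$, its probability is at most
$$\left(\frac{eN2^s\bar F(x_d)}m\right)^m\le\left(\frac{e(d+2)}{\varepsilon_d}\cdot\frac{\bar F(x_d)}{x_d}\right)^m\le4^{-m}.\qquad\square$$

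**Theorem 5.3.** *Staged Halving meets both FDR criteria on all streams, and $\log M\le(1+o(1))A^2/(2\mu^2)$.*

*Proof.* Let $X_j$ be the number of false rejections in stage $j$. The first rejection of that stage is the $2^j$-th overall, so
$$\sup_n\frac{V_n}{R_n\vee1}\le\sum_{j\ge0}2^{-j}X_j.\tag{5.4}$$
By Lemma 3.3, round $s$ of stage $j$ makes at most $(d+1)2^{-s}/x_d=2^j\varepsilon_d$ false rejections in expectation. The right side of (5.4) thus has mean at most $\sum_d(d+1)\varepsilon_d\le\alpha$. Both criteria follow.

Now consider the Gaussian cluster. A round with $s=0$ accepts nothing. Once reached, any other round has expected length at most $2^j/F(2^{-s})\le2^d$. If $d>d_*$, it is reached with probability at most $4^{-d}$, by Lemma 5.2(b) applied to the preceding round. There are $d$ pairs $(j,s)$ with $j+s=d$ and $s\ge1$. Hence
$$M\le\sum_{d\le d_*}d\,2^d+\sum_{d>d_*}d\,2^{-d}\le d_*2^{d_*+1}+2.$$
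Since $\mu'<\mu$ was arbitrary, the claim follows. □

### 5.3. Lower bound

**Theorem 5.5.** *If a rule is valid on independent streams, then for all $L$ and all $x\in(0,1)$,*
$$\mathrm{Pow}(L)\le F\left(1\wedge\frac{\alpha x}{\bar F(x)}\right)+L\bar F(x).$$
*The same holds for any offline or randomized procedure that controls the FDR of $L$ independent p-values. Consequently, Theorem 4.4(i) holds for unrestricted rules.*

*Proof.* Draw the first $L$ hypotheses independently from $q_{1-x}$, whose null proportion is $\pi=\bar F(x)/x$. Follow them by signals with p-value 0. Given the labels, this is an independent stream. Since $R_L\le L\le T_L<\infty$, either criterion gives $EV_L\le\alpha L$.

Fix all p-values except $p_i$, along with any random seed. Let $\lambda_i$ be the Lebesgue measure of the set of values of $p_i$ at which $i$ is rejected. Then $EV_L=\pi\sum_{i\le L}E\lambda_i$. The same set has $q_{1-x}$-probability at most $F(\lambda_i)$. By concavity,
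$$\frac{ER_L}L\le F\Big(\frac1L\sum_{i\le L}E\lambda_i\Big)\le F(1\wedge\alpha/\pi).$$
The densities $f$ and $q_{1-x}$ have total variation distance at most $\bar F(x)$. Passing to the Gaussian cluster therefore adds at most $L\bar F(x)$.

Finally, take $x=\Phi(-z)$ with $z=(1-\eta)A/\mu$. Since $\pi\ge\psi(x)$, (4.6) gives $\alpha/\pi=O(\alpha^\eta)$. It also gives $L\bar F(x)\le e^{-\mu z}$ for $L\le e^{z^2/2}$. As $\eta$ is arbitrary, the last claim follows. □

## 6. Censored Rules

A censored rule can watch for p-values near 1 only by testing at a level near 1. It must first earn that level with many discoveries at low levels.

### 6.1. Definition

**Definition 6.1** (Staged Investing). As before, stage $j$ ends as soon as it has made $2^j$ rejections. It has two phases.

1. Test at level $1-x_j$ until $j+1$ hypotheses have been accepted. Skip this phase if $x_j\ge1$.
2. Test the $i$-th further hypothesis at level $1\wedge(2^j\varepsilon_j\nu_i)$.

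This rule uses past decisions only.

### 6.2. FDR control and power

**Theorem 6.2.** *Staged Investing meets both FDR criteria on all streams, and $\log M\le(1+o(1))A^2/\mu^2$.*

*Proof.* By Lemma 3.3, each phase of stage $j$ makes at most $2^j\varepsilon_j$ false rejections in expectation. Since $2\sum_j\varepsilon_j\le\alpha$, (5.4) gives both criteria. We now count acceptances on the Gaussian cluster.

**Phase 1.** For $j<d_*$, there are at most $j+1$. For $j\ge d_*$, Lemma 5.2(a) bounds their expected number by
$$\frac{2^j\bar F(x_j)}{1-\bar F(x_j)}\le\frac1{6(j+2)^2}.$$
The total is $O(d_*^2)$. Moreover, Lemma 5.2(b) with $s=0$ shows that a stage $j\ge d_*$ enters Phase 2 with probability at most $4^{-j}$.

**Phase 2.** Put $n=2^j$, and define $D_j$ by
$$\mu'\sqrt{2\log D_j}=A+5\log(j+2).$$
Let $D\ge D_j$ be an integer. The first $nD$ levels of the phase are at least $b=n\varepsilon_j\nu_{nD}$, where
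$$\frac{\alpha}{8(j+2)^5(1+\log D)^2}\le Db\le1.$$
The number of rejections in $nD$ tests at level $b$ is binomial with mean $\Lambda=nDF(b)$. By (4.5), for small $\alpha$ and uniformly in $j$ and $D$,
$$\Lambda\ge\frac{n\exp\big((\mu''-\mu')\sqrt{2\log D}\big)}{8(1+\log D)^2}\ge16\,n\log D.$$
Chernoff's bound shows that the phase lasts more than $nD$ steps with probability at most $e^{-\Lambda/8}\le D^{-2}$. Its expected length is thus at most $n(D_j+3)$.

Combining the phases,
$$M\le O(d_*^2)+\sum_{j<d_*}2^j(D_j+3)+\sum_{j\ge d_*}2^{-j}(D_j+3).$$
For each $\eta>0$ there is a constant $C$, independent of $\alpha$ and $j$, such that
$$\log D_j\le(1+\eta)\frac{A^2}{2\mu'^2}+C\log^2(j+2).$$
Hence $\log M\le(2+\eta+o(1))A^2/(2\mu'^2)$. Let $\eta\downarrow0$ and $\mu'\uparrow\mu$. □

### 6.3. Lower bound

**Theorem 6.3.** *For every valid censored rule, every $x\in(0,1/2)$ and all integers $k,L\ge1$, the Gaussian cluster satisfies*
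$$P(R_L\ge k)\le\frac{8\alpha}{\psi(x)}+e^{-\psi(x)k/8}+\frac{2LF(x)}k+2k\bar F(x).$$
*Consequently, Theorem 4.4(i) holds for censored rules.*

*Proof.* Write $\psi=\psi(x)$. Define a stream $Q$ as follows. Up to the $k$-th rejection, draw hypothesis $i$ from $q_{b_i}$, where $b_i=\alpha_i\wedge(1-x)$. Afterwards use only uniform nulls.

**Step 1: The rule can hardly tell $Q$ from the cluster.** Couple the streams for as long as the rule has received the same information in both. Use the Gaussian p-value in both streams if it is at most $b_i$. Otherwise give $Q$ a fresh uniform value on $(b_i,1]$.

If $\alpha_i\le1-x$, the rule sees either the same rejected value or an acceptance in both streams. A difference therefore requires $\alpha_i>1-x$ and $p_i>1-x$. On the Gaussian cluster, a test at such a level rejects with probability at least $1/2$. The expected number of these tests up to $T_k$ is thus at most $2k$, and
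$$P(R_L\ge k)\le Q(R_L\ge k)+2k\bar F(x).$$

**Step 2: Low levels give few rejections.** Under $Q$, the expected number of rejections up to $T_k\wedge L$ at levels below $x$ is at most $LF(x)$. This number exceeds $k/2$ with probability at most $2LF(x)/k$.

**Step 3: Other levels give many false rejections.** Suppose $i\le T_k$ and $\alpha_i\ge x$, and write $b=b_i$. Condition on the earlier labels and p-values, and on the rejection of $i$. Then $i$ is null with probability
$$\frac{\pi(b)\alpha_i}{F(b)+\pi(b)(\alpha_i-b)}\ge\frac{\pi(b)b}{F(b)}\ge\psi.$$
Let $R'$ and $V'$ be the running counts of these rejections and of the false ones among them, stopped at $T_k\wedge L$. Then $2^{-V'}(1-\psi/2)^{-R'}$ is a supermartingale starting at 1. By Markov's inequality, the final counts satisfy
$$Q(R'\ge k/2,\ V'\le\psi k/8)\le e^{-\psi k/8}.$$

**Step 4: Validity.** Let $B=\{T_k\le L,\ V_{T_k}>\psi k/8\}$. Steps 2 and 3 give
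$$Q(B)\ge Q(R_L\ge k)-2LF(x)/k-e^{-\psi k/8}.$$
On $B$, the false discovery proportion exceeds $\psi/8$ at time $T_k$. It also does so at time $L$, because all later rejections are false. Either criterion gives $Q(B)\le8\alpha/\psi$, which proves the inequality.

For the last claim, take $z=(1-\eta)A/\mu$, $x=\Phi(-z)$ and $k=\lceil e^{z^2/2}\rceil$. By (4.6), all four terms tend to 0 uniformly over $L\le e^{(1-\eta)z^2}$. Also
$$\mathrm{Pow}(L)\le k/L+P(R_L\ge k),$$
and $k/L\to0$ uniformly over $\log L\ge(1-\eta)A^2/(2\mu^2)$. Theorem 5.5 covers the smaller $L$. Thus the power tends to 0 uniformly over $\log L\le(1-\eta)^3A^2/\mu^2$, and $\eta$ is arbitrary. □

## 7. Cluster-Local Rules

In this section, a *run* is a maximal sequence of consecutive rejections. For $0\le\delta<1/2$, put
$$J_\delta(w)=-\log F\left(\frac w{w+1-2\delta}\right),\qquad w>0.$$
This function is positive and decreasing. A change of variable gives $\int_0^\infty J_\delta(w)\,dw=(1-2\delta)\kappa$.

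### 7.1. Definition

**Definition 7.1** (Graded LBORD). Let $\omega=\alpha-2\alpha^2$ and $\beta_j=\alpha^2\nu_j$. Use
$$\alpha_i=\begin{cases}\beta_{i-\tau_i}&\text{if }c_{i-1}=0,\\[2pt] \dfrac{\omega c}{1+\omega c}&\text{if }c_{i-1}=c\ge1.\end{cases}$$

This replaces the single jump of Cluster-Adaptive LBORD by a gradual rise to 1. In the language of [3], a run stakes everything it has earned on its next test.

### 7.2. FDR control and power

**Theorem 7.2.** *Graded LBORD controls the FDR at rejections on all streams, and at fixed times on independent streams. It satisfies $\log M\le(1+o(1))\kappa/\alpha$.*

*Proof.* Charge $Z_i=\alpha_i$ when $c_{i-1}=0$. Otherwise take $x=1-\alpha_i$ in Lemma 3.3, so that $Z_i=\omega c_{i-1}\mathbf 1\{p_i>\alpha_i\}$. A completed run of length $c$ is charged $\omega c$, and each gap is charged at most $\alpha^2$. Hence
$$\sum_{i\le n}Z_i\le\omega R_n+\alpha^2(R_n+1)\le\alpha(R_n\vee1).$$
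Lemma 3.3 with $S=\{i\le T_k\}$ gives control at rejections.

For fixed times we use the leave-one-out argument of [4]. Since $\beta$ decreases and $\beta_1\le\omega/(1+\omega)$, each level is nondecreasing in the past rejection indicators. For $i\le n$, let $R_n^{(i)}$ be the number of rejections when $p_i$ is replaced by 0. Then $R_n^{(i)}\ge R_n\vee1$, with equality if $i$ is rejected. On an independent stream, $p_i$ is independent of $(\alpha_i,c_{i-1},R_n^{(i)})$. So for a null $i$,
$$E\frac{\mathbf 1\{p_i\le\alpha_i\}}{R_n\vee1}\le E\frac{\alpha_i}{R_n^{(i)}}\le E\frac{Z_i}{R_n^{(i)}}\le E\frac{Z_i}{R_n\vee1}.$$
Summing over the nulls gives control at time $n$.

On the Gaussian cluster, each run continues forever with probability
$$\exp\Big(-\sum_{c\ge1}J_0(\omega c)\Big)\ge e^{-\kappa/\omega}.$$
The expected number of gaps is therefore at most $e^{\kappa/\omega}$.

Given the past, a gap contains at least $j\ge2$ acceptances with probability at most $\exp(-(j-1)F(\beta_j))$. Apply (4.5) with $\mu'=\mu/\sqrt2$. For small $\alpha$ and $\log j\ge9A^2/\mu^2$,
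$$(j-1)F(\beta_j)\ge\frac{\alpha^2e^{\mu\sqrt{\log j}}}{12\log^2(j+1)}\ge\frac{e^{(\mu/3)\sqrt{\log j}}}{12\log^2(j+1)}\ge2\log j.$$
Thus $M\le e^{\kappa/\omega}(e^{9A^2/\mu^2}+2)$, and $A^2=o(1/\alpha)$. □

### 7.3. Lower bound

The proof shows that every valid cluster-local rule has a hidden wealth that grows by at most $\alpha$ per rejection. Large losses of this wealth can happen too rarely to affect the exponent.

**Theorem 7.3.** *Theorem 4.4(i) holds for cluster-local rules. If they are only required to be valid on independent streams, it holds with $\kappa$ replaced by $\kappa_0=\int_0^1\log(1/F(a))\,da$.*

*Proof.* Call $h=(u_1,\dots,u_c)$ a *prefix* if $u_1\le\beta_j$ for some $j\ge2$, and $u_{t+1}\le g(u_1,\dots,u_t)$ for $t<c$. Every run that starts after time 1 passes through prefixes.

**Step 1: Reduction to the survival of one run.** Feed the rule $j-1$ signals equal to 1 and then a uniform null. By induction on $j$, those signals are accepted and validity forces $\beta_j\le\alpha$.

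Next, feed it $j-1$ signals equal to 1, then a prefix $h$ with $u_1\le\beta_j$ as signals, and then a uniform null. Either criterion forces $g(h)\le\alpha(c+1)$. Both streams are independent.

Let $\rho_n$ be the supremum, over prefixes $(u_1)$, of the probability that Gaussian signals extend the run to length $n$. Then
$$\rho_n\le\prod_{m=2}^nF(1\wedge\alpha m).\tag{7.4}$$
A run starts at any given time with probability at most $F(\alpha)$. Treating a run that starts at time 1 separately, we get
$$\mathrm{Pow}(L)\le F(\alpha)\Big(1+\sum_{m\le n}\rho_m+L\rho_n\Big).\tag{7.5}$$

Let $F(b)=1/2$. By (7.4), the sum in (7.5) is at most $2+n2^{1-\lfloor b/\alpha\rfloor}$. This is bounded when $n=O(1/\alpha)$. Since $F(\alpha)\to0$, it suffices to find such an $n$ with $L\rho_n$ bounded.

For $n=\lfloor1/\alpha\rfloor$, (7.4) gives $\log\rho_n\le-(\kappa_0+o(1))/\alpha$. This proves the statement about independent streams.

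**Step 2: The hidden wealth.** Now let the rule be valid on all streams. Define functions on prefixes by $W_0=0$ and
$$W_{m+1}(h)=\max\left\{\int_0^{g(h)}\big(1-\alpha+W_m(h,u)\big)\,du,\ \ \operatorname*{ess\,sup}_{0\le u\le g(h)}W_m(h,u)-\alpha\right\}.$$
The second entry is omitted if $g(h)=0$. These functions are Borel, nondecreasing in $m$, and satisfy $0\le W_m\le m$.

Score $1-\alpha$ for a false rejection and $-\alpha$ for a true one. For any $\zeta>0$, we can continue the run from $h$ for at most $m$ steps with expected score at least $W_m(h)-m\zeta$. This follows by induction. If the first entry attains the maximum, use a uniform null. Otherwise use a signal that is uniform on the set of $u$ whose value comes within $\zeta$ of the essential supremum.

We claim that $W_m(u_1)\le\alpha$ for every prefix of length one. Suppose not, take $\zeta$ small, and repeat the following cycle.

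1. Feed signals equal to 1 until the level is a fixed $\beta_j\ge u_1$ with $j\ge2$.
2. Feed the signal $u_1$, and then the continuation just described.
3. If the run has not ended, feed uniform nulls until it ends.

Let $X$ and $Y$ count the false and true rejections of a cycle. Then $1\le Y\le m+1$ and
$$(1-\alpha)EX-\alpha EY\ge W_m(u_1)-m\zeta-\alpha>0.$$

The cycles are i.i.d., because the rule is cluster-local. If a cycle is endless with positive probability, the false discovery proportion tends to 1 almost surely. Otherwise, the strong law shows that its lower limit is at least $EX/(EX+EY)>\alpha$, read as 1 if $EX=\infty$. Here we use that an unfinished cycle holds at most $m+1$ true rejections. In both cases there are infinitely many rejections, and Fatou's lemma contradicts both criteria. This proves the claim.

Let $W=\lim_mW_m$. Then $W(u_1)\le\alpha$, and for every prefix $h$,
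$$\begin{gathered}\int_0^{g(h)}\big(1-\alpha+W(h,u)\big)\,du\le W(h),\\ W(h,u)\le W(h)+\alpha\quad\text{for almost every }u\le g(h).\end{gathered}\tag{7.6}$$

**Step 3: The cost of survival.** Along a run extended by Gaussian signals, write $w_c=W(u_1,\dots,u_c)$. Since $F$ has a density, almost surely $w_{c+1}\le w_c+\alpha$ and $0\le w_c\le\alpha c$.

Fix $K>0$ and $\delta\in(0,1/2)$. Take $\alpha\le\delta$ small and $n=\lfloor K/\alpha\rfloor$. Call step $c$ a *drop* if the run survives it and $w_{c+1}<w_c-\delta$. Since $w_n\ge0$, a run has at most $K/\delta$ drops on its way to length $n$.

Given a prefix of length $c$, let $\lambda$ be the Lebesgue measure of the next values that give survival without a drop. By (7.6), $\lambda(1-\alpha-\delta+w_c)\le w_c$. Therefore
$$\lambda\le\frac{\alpha c}{\alpha c+1-2\delta}.$$
As $f$ is decreasing, the conditional probability of survival without a drop is at most $F(\lambda)\le e^{-J_\delta(\alpha c)}$.

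There are at most $n^{K/\delta}$ possible sets of drop positions. For each set, multiply the conditional bounds over the other steps. Each omitted term satisfies $J_\delta(\alpha c)\le J_\delta(\alpha)\le A$. Thus
$$\log\rho_n\le\frac K\delta(\log n+A)-\sum_{c=1}^{n-1}J_\delta(\alpha c)\le-\frac1\alpha\left(\int_0^KJ_\delta(w)\,dw-o(1)\right),$$
uniformly over rules. Choose $\delta$ small and $K$ large, so that the integral exceeds $(1-\eta)\kappa$. Then $L\rho_n\to0$ for $L\le e^{(1-\eta)\kappa/\alpha}$, and (7.5) completes the proof. □

Theorem 4.4 is now proved.

**Remark 7.7.** Cluster-Adaptive LBORD, tuned as in [1], does not attain even the third threshold. It uses level $\gamma$ after $r$ consecutive rejections, and condition (5.19) of [1] implies $r\ge\gamma/(\alpha(1-\gamma)^2)$. Considering $\gamma\le1/2$ and $\gamma>1/2$ separately gives $(1-\gamma)^{-2}\le4r$.

Since $\int_0^1 da/f(a)=e^{\mu^2}$, Cauchy–Schwarz gives $1-F(\gamma)\ge e^{-\mu^2}(1-\gamma)^2$. A run starts at a given time and reaches length $r$ with probability at most $F(\alpha)^r$. Hence, once $F(\alpha)\le1/2$,
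$$\mathrm{Pow}(L)\le F(\alpha)+\frac{F(\alpha)^r}{1-F(\gamma)}\le(1+4e^{\mu^2})F(\alpha).$$
This tends to 0 with $\alpha$, uniformly over all lengths.

## 8. Comparison of the Three Classes

A level-$\alpha$ test of the sample mean detects the cluster from about $2A/\mu^2$ observations. Rejecting most of its members takes a length that exceeds every power of $1/\alpha$, even for an unrestricted rule. The extra observations are needed to see that p-values near 1 are scarce.

This obstacle is already present at ordinary sizes. Take $\mu=0.5$, $\alpha=0.05$ and $L=1000$. With $x=\Phi(-3.8)$, we have $\bar F(x)/x\approx0.118$ and $L\bar F(x)\approx0.0085$. Theorem 5.5 then bounds the power by $0.64$, even for an offline procedure tuned to this cluster.

Censoring squares the required length, up to a factor $1+o(1)$ in the exponent. A censored rule needs about $e^{A^2/(2\mu^2)}$ discoveries before it can afford a sufficiently high level. It also waits about $e^{A^2/(2\mu^2)}$ steps for each of them. An unrestricted rule avoids this product by watching large p-values without rejecting them. The separation applies to every tuning of the censored rules shown to be valid in Examples 4.3.

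A cluster-local rule loses its wealth at every acceptance, so it must accumulate that wealth within a single run. This makes the length exponential in $1/\alpha$. Forgiving cannot improve even the constant $\kappa$, since Graded LBORD attains it using only the length of the run.

## 9. Discussion

The lower bounds use the usual requirement that the FDR be controlled whatever the distribution of the signals. They do not apply to procedures whose guarantee assumes Gaussian alternatives.

Theorem 6.3 also uses hypotheses chosen with knowledge of the next level. We have not determined the censored threshold when validity is required only on independent streams, or when levels are secretly randomized. For cluster-local rules that are valid only on independent streams, our bounds leave the constant between $\kappa_0$ and $\kappa$.

Finally, the three methods were designed to attain exponents as $\alpha\to0$ for a cluster at the start of the stream. We have not simulated them, and their constants would probably need tuning for practical use.

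## 10. Conclusion

We have determined, to first order on the logarithmic scale as $\alpha\to0$, how long an initial Gaussian cluster must be for a valid deterministic rule to find most of it. Changing LBORD inside its rejection runs can bring this length down to $\exp((\kappa+o(1))/\alpha)$ and no further. Remembering all past decisions reduces the exponent to $\log^2(1/\alpha)/\mu^2$. Using accepted p-values halves that exponent, and no FDR-controlling procedure, online or offline, improves on it.
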